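\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem*{assertion}{Assertion}

\title{ADMM for the shrinkage Hessian-Schatten penalty:\\ a counterexample, and a short proof of a corrected convergence theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghulyani and Arigovindan restore images by applying a non-convex shrinkage penalty to the singular values of the Hessian, and they minimize the resulting cost by ADMM. Their main theorem asserts that, for a large enough fixed penalty parameter $\beta$, the iterates are bounded and all their limit points are stationary. We give a short proof of the first assertion, for every $\beta\ge2$. The second assertion is false, so the theorem cannot be proved as stated. We construct a $4\times4$ problem with a compact convex constraint set on which, for arbitrarily large $\beta$, the iteration started at zero enters a cycle through a non-stationary image. One change restores both conclusions with no additional hypothesis: use the parameter $\beta k$ in iteration $k$. The positive results all come from a single inequality, and no convergence theorem is quoted.
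\end{abstract}

\section{Introduction}
Total Variation \cite{rof} keeps edges but turns smooth ramps into staircases. The Hessian-Schatten norm \cite{lwu} avoids this by penalizing second derivatives, at the price of some blur. To obtain sharper images, Ghulyani and Arigovindan \cite{ga} replace the norm of the singular values by the concave shrinkage penalty studied in \cite{wc}. They solve the restoration problem by the alternating direction method of multipliers (ADMM). Their convergence argument shows that the penalty is restricted proximal regular and that the cost is coercive, and then appeals to a general theorem of Wang, Yin and Zeng \cite{wyz}. One hypothesis of that theorem does not hold for their splitting, and it turns out that the conclusion can fail as well. The contributions of this paper are:
\begin{enumerate}
\item a direct proof of the boundedness assertion of \cite{ga}, with an explicit threshold for $\beta$;
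\item a proof, from the same inequality, that every limit point is stationary if the penalty parameter grows linearly, together with an approximate version for fixed $\beta$; and
\item a counterexample to the stationarity assertion of \cite{ga} for fixed $\beta$.
\end{enumerate}

\subsection{Organization of the paper}
Section~\ref{sec:form} fixes the model. Section~\ref{sec:rest} recalls the algorithm, discusses earlier work and states the two theorems. Section~\ref{sec:proofs} contains the proofs. The counterexample, in Section~\ref{sec:counter}, can be read independently of the convergence proof.

\section{Formulation}\label{sec:form}
\subsection{Forward model}
An image is a vector $u\in\R^N$, observed through a linear operator $\cT$; in MRI, $\cT$ is a masked Fourier transform. Given measurements $m$, the data term is $h(u)=\frac12\|\cT u-m\|^2$. All inner products are real and all norms are Euclidean. The discrete Hessian at pixel $\mathbf r=(r_1,r_2)$ is
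\[
[\cH u]_{\mathbf r}=\begin{pmatrix}[\mathbf D_{xx}u]_{\mathbf r}&[\mathbf D_{xy}u]_{\mathbf r}\\ [\mathbf D_{yx}u]_{\mathbf r}&[\mathbf D_{yy}u]_{\mathbf r}\end{pmatrix}.
\]
The positive results use only that $\cH$ is linear. The counterexample uses the usual periodic differences: $\mathbf D_{xx}$ has stencil $(1,-2,1)$ in $r_1$, and the other three operators vanish on images that do not depend on $r_2$.

\subsection{Shrinkage penalty}
Fix $q\in(0,1)$ and $\rho>0$. The $q$-shrinkage of \cite{wc} is the odd function with $s_q(\tau)=\max\{\tau-\rho^{2-q}\tau^{q-1},0\}$ for $\tau>0$. (The exponent $q-1$ is misprinted as $1-q$ in \cite{ga}.) The penalty $g_q$ is the even continuous function with $g_q(0)=0$ for which $s_q$ is the proximal map of $\rho g_q$. That is,
\begin{equation}\label{eq:g}
\rho g_q'(\sigma)=\tau-\sigma=\rho^{2-q}\tau^{q-1}\qquad\text{when }\sigma=s_q(\tau),\ \tau>\rho .
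\end{equation}

\subsection{The QSHS penalty}
For a field $H\in\R^{2\times2\times N}$, the $q$-shrinkage Hessian-Schatten (QSHS) penalty is
\[
\Phi(H)=\rho\sum_{\mathbf r}\sum_{i=1}^2g_q\big(\sigma_i([H]_{\mathbf r})\big),
\]
where $\sigma_1,\sigma_2$ are the singular values. Lemma~\ref{lem:phi} shows that $\Phi+\frac12\|\cdot\|^2$ is convex. For functions that become convex on adding a quadratic, the usual subdifferentials coincide, and we denote them by $\partial$.

\section{Image restoration problem}\label{sec:rest}
Let $S\subset\R^N$ be the constraint set and $I_S$ its indicator function. The set is left general in \cite{ga}; we take it to be nonempty, closed and convex, so that the projection onto it is well defined. The problem is to minimize
\[
f(u)=h(u)+\Phi(\cH u)\qquad\text{over }u\in S .
\]
A point $u$ is \emph{stationary} if $0\in\partial(f+I_S)(u)$. Equivalently, $u\in S$ and the directional derivative $f'(u;v-u)$ is nonnegative for all $v\in S$.

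Put $\cA u=(\cH u,u)$. Collect the auxiliary variables of \cite{ga} in $z=(H,v)$ and the multipliers in $w=(\hat H,\hat u)$, and let $G(z)=\Phi(H)+I_S(v)$. From a starting point $(u^0,w^0)$, iteration $k\ge1$ is
\begin{align*}
\textbf{Steps 1, 2:}\quad z^k&=\argmin_z\ G(z)-\ip{w^{k-1}}{z}+\tfrac{\beta_k}2\|\cA u^{k-1}-z\|^2,\\
\textbf{Step 3:}\quad u^k&=\argmin_u\ h(u)+\ip{w^{k-1}}{\cA u}+\tfrac{\beta_k}2\|\cA u-z^k\|^2,\\
\textbf{Step 4:}\quad w^k&=w^{k-1}+\beta_k(\cA u^k-z^k).
\end{align*}
The algorithm of \cite{ga} is the case $\beta_k=\beta$.\footnote{We follow the definition of the steps in \cite{ga} as exact minimizations. The closed form quoted there for Step 2 is exact for $\beta=1$. Applying $q$-shrinkage with threshold $\rho/\beta$ would be exact for a different penalty, one that depends on $\beta$.}
For $\beta_k>1$ both subproblems are strongly convex. The iterates are then unique, and they are characterized by Step 4 together with
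\begin{equation}\label{eq:opt}
p^k:=w^k-\beta_k\cA(u^k-u^{k-1})\in\partial G(z^k),\qquad \nabla h(u^k)+\cA^Tw^k=0 .
\end{equation}
We write $p^k=(Y^k,n^k)$. The inclusion says that $Y^k\in\partial\Phi(H^k)$ and
\begin{equation}\label{eq:normal}
v^k\in S,\qquad \ip{n^k}{v-v^k}\le0\quad\text{for all }v\in S .
\end{equation}

\subsection{Convergence guarantees}
The main theorem of \cite{ga} can be stated as follows.

\begin{assertion}[{\cite[Theorem 1]{ga}}]
Suppose the null spaces satisfy $\cN(\cT)\cap\cN(\cH)=\{0\}$. For every sufficiently large constant $\beta$, the iterates are bounded and all their limit points are stationary.
\end{assertion}

The theorem of \cite{wyz} on which it rests assumes (condition A2 there) that the range of the matrix of the non-smooth block lies in the range of the matrix of the smooth block. Here this would mean $\R^{5N}\subset\operatorname{range}\cA$, whereas $\cA$ has rank $N$. The inclusion verified in \cite{ga} is the reverse one.

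The closest work that does without this condition is by Lin, Yang, Chen and Ma \cite{lycm}. They treat this splitting, with the blocks in the opposite order, and prove convergence for large fixed $\beta$ under an additional subtransversality hypothesis. They also show, for a related splitting, that convergence can fail when that hypothesis is weakened. An earlier cycling example, with a non-convex constraint set, is in \cite{lp}. These examples concern general problem classes, while the Assertion prescribes the penalty and the operator. Growing penalties are a known remedy. Yuan \cite{yuan} combines them with smoothing in a linearized ADMM. Atenas and Solodov \cite{as} use vanishing step sizes in related splitting methods, assuming that the iterates are bounded.

Following Davis and Drusvyatskiy \cite{dd}, we measure stationarity by the distance to a proximal point:
\[
J(u)=\argmin_{\bar u\in S}\ f(\bar u)+\|\cA(u-\bar u)\|^2,\qquad \gap(u)=\|\cA(u-J(u))\| .
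\]
By Lemma~\ref{lem:gap}, $\gap$ is continuous and vanishes exactly at the stationary points.

\begin{theorem}\label{thm:pos}
Suppose $\cN(\cT)\cap\cN(\cH)=\{0\}$. Let $\beta\ge2$ and let the starting point be arbitrary.
\begin{enumerate}
\item[(a)] If $\beta_k=\beta$, the iterates $(u^k,z^k,w^k)$ are bounded.
\item[(b)] If $\beta_k=\beta$, then $\frac1K\sum_{k=1}^K\gap(u^k)^2\le C(\beta/K+1/\beta)$, with $C$ independent of $K$ and $\beta$. In particular, some limit point $u$ has $\gap(u)^2\le C/\beta$.
\item[(c)] If $\beta_k=\beta k$, the iterates $(u^k,z^k,w^k)$ are bounded, $z^k-\cA u^k\to0$, and every limit point of $(u^k)$ is stationary.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:neg}
Let $q\in(0,1)$ and $\rho=1$. On the $4\times4$ grid there exist a nonzero multiple $\cT$ of the discrete Fourier transform, data $m$, a compact convex set $S$, and an unbounded set of values $\beta\ge2$ with the following property. For each of these values, the algorithm with $\beta_k=\beta$, started at $u^0=0$, $w^0=0$, is eventually periodic, and both $(u^k)$ and $(v^k)$ have a limit point that is not stationary.
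\end{theorem}

Since $\cN(\cT)=\{0\}$ in Theorem~\ref{thm:neg}, the Assertion is false, even if the threshold for $\beta$ may depend on the starting point. The set $S$ in the example is built for the purpose. We do not decide whether exact stationarity holds for fixed large $\beta$ in the special cases where $S$ is $\R^N$ or the positive orthant. Theorem~\ref{thm:pos} applies to both.

\section{Theoretical results and proofs}\label{sec:proofs}
\subsection{Properties of the QSHS penalty}

\begin{lemma}\label{lem:phi}
The function $\Phi$ is Lipschitz, so its subgradients are uniformly bounded, and $\Phi+\frac12\|\cdot\|^2$ is convex. For $Y\in\partial\Phi(H)$, the number $\ip YH$ is nonnegative and tends to infinity as $\|H\|\to\infty$.
\end{lemma}

\begin{proof}
By \eqref{eq:g}, $0<g_q'\le1$ on $(0,\infty)$. Singular values are Lipschitz functions of the matrix, so $\Phi$ is Lipschitz.

The even function $\chi(\sigma)=\rho g_q(\sigma)+\sigma^2/2$ is convex, since its derivative $\tau$ is positive and increasing for $\sigma>0$. Von Neumann's inequality states that $\ip MX\le\sum_i\sigma_i(M)\sigma_i(X)$, with equality when $M$ and $X$ have the same ordered singular vectors. As in \cite{lewis}, it gives
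\[
\sum_i\chi(\sigma_i(X))=\sup_M\Big\{\ip MX-\sum_i\chi^*(\sigma_i(M))\Big\},
\]
where $\chi^*$ is the convex conjugate. The right side is convex in $X$. Summing over the pixels shows that $\Phi+\frac12\|\cdot\|^2$ is convex.

Finally, differentiating the smooth function $t\mapsto\Phi(tH)$ at $t=1$ gives $\ip YH=\rho\sum\sigma g_q'(\sigma)$, summed over the nonzero singular values at all pixels. By \eqref{eq:g}, $\sigma g_q'(\sigma)$ is positive and is asymptotic to $\rho^{1-q}\sigma^q$ as $\sigma\to\infty$.
\end{proof}

\subsection{Properties of the restoration cost}

\begin{lemma}\label{lem:gap}
The maps $J$ and $\gap$ are well defined and Lipschitz, and $\gap(u)=0$ if and only if $u$ is stationary.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:phi}, $f+I_S+\|\cA\cdot\|^2$ is strongly convex, so its subdifferential has a Lipschitz inverse defined everywhere. The point $J(u)$ is the value of this inverse at $2\cA^T\cA u$. Thus $J(u)=u$ if and only if $0\in\partial(f+I_S)(u)$. Since $\cA$ is injective, the lemma follows.
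\end{proof}

\subsection{Proof of convergence}
In this subsection $\beta_k=\beta$ or $\beta_k=\beta k$, and $\beta_0=\beta_1$. Constants $C$ may change from line to line. They depend on the problem and the starting point, but not on $k$ or $\beta$. For an image $\bar u$, define
\begin{gather*}
E_k(\bar u)=\|\cA(u^k-\bar u)\|^2+\|w^k/\beta_k\|^2,\qquad R_k=\|\cA u^{k-1}-z^k\|,\\
B_k(\bar u)=\ip{p^k}{z^k-\cA\bar u}+\ip{\nabla h(u^k)}{u^k-\bar u}.
\end{gather*}
Here $E_k$ is the classical Lyapunov function of convex ADMM \cite[Appendix A]{boyd}, centred at $(\bar u,0)$ instead of at a saddle point.

\begin{lemma}\label{lem:key}
For all $k\ge1$ and all $\bar u$,
\begin{equation}\label{eq:key}
E_k(\bar u)+R_k^2+\frac2{\beta_k}B_k(\bar u)\le E_{k-1}(\bar u).
\end{equation}
For $k\ge2$,
\begin{equation}\label{eq:aux}
\|\cA(u^k-u^{k-1})\|^2+\|\cA u^k-z^k\|^2\le R_k^2,\qquad \|w^k\|\le C(1+\|u^k\|+\beta_kR_k).
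\end{equation}
\end{lemma}

\begin{proof}
Let $a=\cA(u^k-u^{k-1})$ and $b=\cA u^k-z^k=(w^k-w^{k-1})/\beta_k$, so that $R_k=\|a-b\|$. By \eqref{eq:opt},
\[
B_k(\bar u)/\beta_k=\ip ab-\ip a{\cA(u^k-\bar u)}-\ip b{w^k/\beta_k}.
\]
The left side of \eqref{eq:key} therefore equals
\[
\|\cA(u^k-\bar u)-a\|^2+\|w^k/\beta_k-b\|^2=\|\cA(u^{k-1}-\bar u)\|^2+\|w^{k-1}/\beta_k\|^2\le E_{k-1}(\bar u).
\]
For $k\ge2$, \eqref{eq:opt} at $k$ and $k-1$ gives $\beta_k\ip ab=-\|\cT(u^k-u^{k-1})\|^2\le0$, so $\|a\|^2+\|b\|^2\le R_k^2$. It also gives $\hat H^k=Y^k+\beta_k\cH(u^k-u^{k-1})$ and $\hat u^k=-\nabla h(u^k)-\cH^T\hat H^k$. Since $\|Y^k\|\le C$, the bound on $w^k$ follows.
\end{proof}

The three parts of Theorem~\ref{thm:pos} come from three choices of $\bar u$ in \eqref{eq:key}.

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
\textbf{(a)} Fix any $\bar u\in S$ and write $E_k=E_k(\bar u)$. By \eqref{eq:normal} and $\|Y^k\|\le C$,
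\[
B_k(\bar u)\ge\ip{Y^k}{H^k}+\tfrac12\|\cT u^k\|^2-C .
\]
In particular $E_1\le E_0+C\le C$. Suppose that $E_k>E_{k-1}$ for some $k\ge2$. Then \eqref{eq:key} and $\beta_k\ge2$ give
\[
R_k^2+\ip{Y^k}{H^k}+\tfrac12\|\cT u^k\|^2\le C .
\]
By Lemma~\ref{lem:phi} this bounds $R_k$, $H^k$ and $\cT u^k$, and by \eqref{eq:aux} it bounds $\cH u^k$. The null space condition then bounds $u^k$, and \eqref{eq:aux} bounds $w^k/\beta_k$. Hence $E_k\le\max\{E_{k-1},C\}$ for all $k\ge2$, so $E_k\le C$. Together with Step 4 this gives, for either choice of $\beta_k$,
\begin{equation}\label{eq:bdd}
\|u^k\|+\|z^k\|+\|w^k/\beta_k\|\le C .
\end{equation}
This proves (a).

\textbf{(b)} As in \cite{dd}, compare with the proximal point. Let $k\ge2$, $\bar u=J(u^{k-1})$ and $d=\gap(u^{k-1})$. Since $h$ and $G+\frac12\|\cdot\|^2$ are convex,
\[
B_k(\bar u)\ge h(u^k)+\Phi(H^k)-f(\bar u)-\tfrac12\|z^k-\cA\bar u\|^2 .
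\]
The points $\cA u^k$, $\cA v^k$ and $z^k$ lie within $CR_k$ of $\cA u^{k-1}$, and all are bounded by \eqref{eq:bdd}. So the right side is at least $f(v^k)-f(\bar u)-\frac12d^2-CR_k$. As $v^k\in S$, the definition of $J$ gives
\[
f(v^k)-f(\bar u)\ge d^2-\|\cA(u^{k-1}-v^k)\|^2\ge d^2-CR_k .
\]
Thus $B_k(\bar u)\ge\frac12d^2-CR_k$. Put $\Psi_k=\min_S(f+E_k)\ge0$, and note that $\bar u$ attains $\Psi_{k-1}$. From \eqref{eq:key} and Young's inequality,
\begin{equation}\label{eq:descent}
\Psi_k\le\Psi_{k-1}-\frac{\gap(u^{k-1})^2}{\beta_k}+\frac C{\beta_k^2}.
\end{equation}
This holds for either choice of $\beta_k$. Since $\Psi_1\le C$, summing over $2\le k\le K+1$ proves (b).

\textbf{(c)} We first show that $R_k=O(1/\beta_k)$. Let $\bar E_k=\min_SE_k$, and let $\bar u$ attain $\bar E_{k-1}$, where $k\ge2$. Both $\|z^k-\cA\bar u\|$ and $\|u^k-\bar u\|$ are at most $\bar E_{k-1}^{1/2}+R_k$. As $Y^k$ and $\nabla h(u^k)$ are bounded, \eqref{eq:normal} gives $B_k(\bar u)\ge-C(\bar E_{k-1}^{1/2}+R_k)$. By \eqref{eq:key} and Young's inequality, for each $\eps>0$,
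\begin{equation}\label{eq:contr}
\bar E_k+\tfrac12R_k^2\le(1+\eps)\bar E_{k-1}+C_\eps\beta_k^{-2}.
\end{equation}
On the other hand, $\bar E_k\le E_k(v^k)\le C_1(R_k^2+\beta_k^{-2})$ for some constant $C_1$, by \eqref{eq:aux} and \eqref{eq:bdd}. Taking $\eps=1/(4C_1)$ yields
\[
(1+2\eps)\bar E_k\le(1+\eps)\bar E_{k-1}+C\beta_k^{-2}.
\]
Since $\beta_k/\beta_{k-1}\to1$, the sequence $\beta_k^2\bar E_k$ is bounded, and by \eqref{eq:contr} so is $\beta_kR_k$. Now \eqref{eq:aux} shows that $w^k$ is bounded, that $z^k-\cA u^k\to0$, and that $u^k-u^{k-1}=O(1/k)$.

Let $d_k=\gap(u^k)$. By \eqref{eq:descent}, $\sum d_k^2/k<\infty$. By Lemma~\ref{lem:gap}, $|d_k-d_{k-1}|\le L/k$ for some $L>0$. A standard argument (compare \cite{lm}) now gives $d_k\to0$. Indeed, if $d_k\ge2\alpha>0$, then $d_j\ge\alpha$ for $k\le j\le(1+\alpha/L)k$. These terms contribute at least $\alpha^2\log(1+\alpha/L)$ to the series, which is impossible for large $k$. By Lemma~\ref{lem:gap}, every limit point of $(u^k)$ is stationary.
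\end{proof}

\subsection{Failure of stationarity for a fixed penalty parameter}\label{sec:counter}
We prove Theorem~\ref{thm:neg} by choosing the iterates first and then fitting a convex set to them. Fitting a convex problem to a prescribed cycle is a known method; see \cite{gdt}. In our example one Fourier coefficient sits at the kink of the penalty, and its multiplier accumulates the constraint violation. A slightly tilted edge of $S$ couples this multiplier to a second coefficient. The two oscillate, and the concavity of the penalty keeps the oscillation from dying out.

\paragraph{Reduction to three variables.}
Let $\gamma(x)=g_q(2|x|)$ and $\mu=4(1-q)/(2-q)$. By \eqref{eq:g}, $\gamma$ is smooth and concave on $(0,\infty)$, $\partial\gamma(0)=[-2,2]$, and
\[
\gamma'(x)=2-\mu x+O(x^2),\qquad\gamma''(x)=-\mu+O(x)\qquad(x\downarrow0).
\]
Identify $(t,x,y)\in\R^3$ with the $4\times4$ image $t/\sqrt2+x\cos(\pi r_1/2)+y\sin(\pi r_1/2)$. Its squared norm is $8(t^2+x^2+y^2)$. Its Hessian is $\operatorname{diag}(\pm2x,0)$ at eight pixels and $\operatorname{diag}(\pm2y,0)$ at the other eight. From now on inner products are those of $\R^3$. Set
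\[
\nu=\mu/32,\qquad c=31\nu,\qquad M=155^{-1/2},\qquad\ell=(-M,2,0).
\]
Let $\cT$ be $\sqrt c$ times the unitary Fourier transform, and let $m=\cT\ell/c$. For $u=(t,x,y)$,
\begin{equation}\label{eq:f3}
f(u)/8=\tfrac c2|u|^2-\ip\ell u+\gamma(x)+\gamma(y)+\text{const}.
\end{equation}

We shall choose $S$ inside this copy of $\R^3$, which is invariant under $\cH^T\cH$. The proximal map in Step 2 is odd, and it preserves matrices of the form $\operatorname{diag}(\cdot,0)$ because it commutes with multiplication by $\operatorname{diag}(1,-1)$ on either side. So the iterates started at zero have the form
\[
u^k,\ v^k,\ \hat u^k=b^k\in\R^3,\qquad H^k=\cH(0,\zeta^k_x,\zeta^k_y),\qquad \hat H^k=\tfrac14\cH a^k,\quad a^k=(0,a^k_x,a^k_y).
\]
Write $\Delta u^k=u^k-u^{k-1}$, and likewise for other sequences. With $u^0=a^0=b^0=0$, Step 4 and \eqref{eq:opt} become \eqref{eq:normal} together with, for $k\ge1$,
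\begin{gather}
\zeta_i^k=u_i^k-\frac{\Delta a_i^k}{4\beta},\qquad a_i^k-4\beta\Delta u_i^k\in\partial\gamma(\zeta_i^k)\qquad(i=x,y),\label{eq:run}\\
b^k=\ell-cu^k-a^k,\qquad v^k=u^k-\Delta b^k/\beta,\qquad n^k=b^k-\beta\Delta u^k.\label{eq:vn}
\end{gather}
Call $(u^k,a^k)_{k\ge1}$ a \emph{run} if it satisfies \eqref{eq:run}, and define $b^k,v^k,n^k$ by \eqref{eq:vn}. A run is the output of the algorithm for every closed convex $S\subset\R^3$ that satisfies \eqref{eq:normal}.

In terms of $e_i^k=u_i^k-a_i^k/(4\beta)$, condition \eqref{eq:run} reads
\begin{equation}\label{eq:e}
a_i^{k-1}=4\beta(\zeta_i^k-e_i^k),\qquad 4\beta(\zeta_i^k-2e_i^k+e_i^{k-1})\in\partial\gamma(\zeta_i^k).
\end{equation}
For $\zeta_i^k>0$ the inclusion says $\psi(\zeta_i^k)=2e_i^k-e_i^{k-1}$, where $\psi(x)=x-\gamma'(x)/(4\beta)$ is a diffeomorphism from $(0,\infty)$ onto $(-1/(2\beta),\infty)$.

Let $\eta=2/(c+5\beta)$, so that $1/\beta=\frac52\eta+O(\eta^2)$. All our runs begin with
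\[
u^1=\big(-M/(c+\beta),\,\eta,\,0\big),\qquad a^1=(0,4\beta\eta,0).
\]
Then \eqref{eq:run} holds at $k=1$ with $\zeta^1=0$. Also $e^1=0$, $b^1=\beta u^1$ and $v^1=n^1=0$.

We first find a run that comes to rest after two steps.

\begin{claim}\label{cl:rest}
For large $\beta$ there is a run such that $(u^k,a^k)$ is constant for $k\ge2$, $(v^k,n^k)$ has a constant value $(u^*,n^*)$ for $k\ge3$, and
\begin{align*}
u^*&\simeq\big(\tfrac{\nu}{2M}\eta^2,\ \eta,\ 0\big),& n^*&\simeq(-M,\ \nu\eta,\ 0),\\
v^2&\simeq\big(\tfrac{7\nu}{4M}\eta^2,\ 2\eta,\ 0\big),& n^2&\simeq(-2M,\ 3\nu\eta,\ 0).
\end{align*}
Here $\simeq$ means equality of each entry up to a factor $1+O(\eta)$.
\end{claim}

\begin{proof}
By the intermediate value theorem, some $\zeta\in(0,2\eta)$ satisfies $\zeta+\gamma'(\zeta)/(4\beta)=2\eta$. It follows that $\zeta\simeq\frac34\eta$. Put
\[
e^*=\zeta-\eta,\qquad x^*=\psi^{-1}(e^*)\simeq\eta,\qquad t^*=\tfrac\nu{2M}\eta^2 .
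\]
For $k\ge2$ let $u^k=u^*=(t^*,x^*,0)$ and $a^k=(0,\gamma'(x^*),0)$, so that $e_x^k=e^*$. Then \eqref{eq:e} holds with $\zeta_x^2=\zeta$, with $\zeta_x^k=x^*$ for $k\ge3$, and with $\zeta_y^k=0$. By \eqref{eq:vn},
\[
n^*=\big(-M-ct^*,\ 2-cx^*-\gamma'(x^*),\ 0\big),\quad n^2=n^*-\beta(u^*-u^1),\quad v^2=u^*+u^1-n^*/\beta .
\]
The stated values follow from $\mu-c=\nu$ and the two relations
\begin{gather*}
\beta(x^*-\eta)=\tfrac14\big(\gamma'(x^*)-\gamma'(\zeta)\big)\simeq-\tfrac\mu{16}\eta=-2\nu\eta,\\
v^2_t-t^*=\frac{Mc}{\beta(c+\beta)}+\frac{ct^*}\beta\simeq\tfrac{25}4Mc\,\eta^2=\tfrac{5\nu}{4M}\eta^2 .\qedhere
\end{gather*}
\end{proof}

For this run,
\begin{equation}\label{eq:four}
\begin{aligned}
\ip{n^*}{0-u^*}&\simeq-\tfrac12\nu\eta^2,&\qquad\ip{n^*}{v^2-u^*}&\simeq-\tfrac14\nu\eta^2,\\
\ip{n^2}{0-v^2}&\simeq-\tfrac52\nu\eta^2,&\ip{n^2}{u^*-v^2}&\simeq-\tfrac12\nu\eta^2 .
\end{aligned}
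\end{equation}
All four numbers are negative for large $\beta$. This leaves room to replace the resting point by a small cycle.

\begin{claim}\label{cl:cycle}
For each large $\beta$ there are runs that are periodic from $k=2$ on, are as close as we wish to the run of Claim~\ref{cl:rest} uniformly in $k$, and have the following properties.
\begin{enumerate}
\item[(i)] $\ip{n^k}{v^j-v^k}\le0$ for all $j,k\ge3$.
\item[(ii)] $f'(u^k;v^j-u^k)<0$ for some $j,k\ge3$, and $f'(v^k;v^j-v^k)<0$ for some $j,k\ge3$.
\end{enumerate}
\end{claim}

\begin{proof}
We fix $\beta$, then a large even period $P$, and finally a small $\eps>0$. Put
\[
\omega=2\pi/P,\quad\lambda=\exp(\ii\omega),\quad\delta=1-\lambda^{-1},\quad s=-n_x^*/n_t^*=O(\eta),\quad\mu^*=-\gamma''(x^*)=\mu+O(\eta).
\]

\emph{A family of periodic runs.} Given complex numbers $\tilde e_x,\tilde e_y$, define for all integers $k$
\begin{align*}
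e_x^k&=e^*+\eps\re\big(\tilde e_x(\lambda^k-\lambda^2)\big),&\zeta_x^k&=\psi^{-1}(2e_x^k-e_x^{k-1}),\\
e_y^k&=\eps\re\big(\tilde e_y(\lambda^k-\lambda^2)\big),&\zeta_y^k&=0 .
\end{align*}
For $i=x,y$ set $a_i^{k-1}=4\beta(\zeta_i^k-e_i^k)$ and $u_i^k=e_i^k+a_i^k/(4\beta)$. For small $\eps$ these sequences satisfy \eqref{eq:e}, and \eqref{eq:vn} determines $v_x^k$ and $v_y^k$. Given a real $P$-periodic sequence $W_k$, prescribe
\begin{equation}\label{eq:lift}
v_t^k=t^*+s(v_x^k-x^*)+\eps^2W_k .
\end{equation}
Let $u_t^k$ be the periodic solution of $u_t^k+c\Delta u_t^k/\beta=v_t^k$, as \eqref{eq:vn} requires. It exists and is unique because the eigenvalues of $\Delta$ on periodic sequences have nonnegative real part.

Use these values of $(u^k,a^k)$ for $k\ge2$, and keep the original $(u^1,a^1)$. At $k=2$, condition \eqref{eq:e} involves $(u^2,a^2)$ only through $(e_x^2,e_y^2)=(e^*,0)$. It therefore still holds, with the value of $\zeta^2$ from Claim~\ref{cl:rest}. So we have a run, and it tends to the run of Claim~\ref{cl:rest} as $\eps\to0$.

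\emph{First-order terms.} For $k\ge3$, each sequence is periodic and smooth in $\eps$. Its derivative at $\eps=0$ does not depend on $W$, and is a constant plus a pure harmonic. We denote the complex amplitude by a tilde, so that the harmonic of $u_i^k$ is $\re(\tilde u_i\lambda^k)$. The operator $\Delta$ multiplies amplitudes by $\delta$. Linearizing \eqref{eq:run} gives $\tilde a_i=\alpha_i\tilde u_i$, with
\[
\alpha_t=0,\qquad\alpha_x=\frac{4\beta\delta-\mu^*}{1-\mu^*\delta/(4\beta)},\qquad\alpha_y=\frac{4\beta}\delta .
\]
Then \eqref{eq:vn} gives
\[
\tilde v_i=\Big(1+\frac{\delta(c+\alpha_i)}\beta\Big)\tilde u_i,\qquad\tilde n_i=K_i\tilde v_i,\qquad K_i=-\frac{c+\alpha_i+\beta\delta}{1+\delta(c+\alpha_i)/\beta}.
\]
Also $\tilde e_i=(1-\alpha_i/(4\beta))\tilde u_i$ for $i=x,y$. For small $\delta$ the factors linking $\tilde e_i$, $\tilde u_i$ and $\tilde v_i$ are nonzero, so we may prescribe $\tilde v_x$ and $\tilde v_y$ freely. By \eqref{eq:lift}, $\tilde v_t=s\tilde v_x$.

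\emph{Choice of the tilt.} The function $K=s^2K_t+K_x$ is rational in $\delta$ with real coefficients. For large $\beta$,
\[
K(0)=\mu^*-c-cs^2=\nu+O(\eta)>0,\qquad K'(0)=-(5+s^2)\beta+O(1/\beta)<0 .
\]
With $\beta$ fixed and $P\to\infty$ we have $\delta=\ii\omega+O(\omega^2)$, so
\[
K=K(0)+\ii\omega K'(0)+O(\omega^2),\qquad K_y=\frac{4\beta\ii}{5\omega}+O(1).
\]
The imaginary parts have opposite signs. Define $\theta>0$ by $\theta^2=-\im K/\im K_y=O(\omega^2)$. Then $\kappa=K+\theta^2K_y$ is real and equals $K(0)+O(\omega^2)$, so $\kappa>0$ for large $P$.

Let $\mathbf d=(s,1,\theta)$, and prescribe $\tilde v=\exp(\ii\omega/4)\,\mathbf d$. The numbers $\xi_k=\cos(k\omega+\omega/4)$ are distinct over one period. Since $\kappa=\sum_iK_i\mathbf d_i^2$ is real, for $j,k\ge3$ we have
\[
v^j-v^k=\eps(\xi_j-\xi_k)\mathbf d+O(\eps^2),\qquad\ip{n^k-n^*}{\mathbf d}=\eps(\kappa\xi_k+\kappa_0)+O(\eps^2),
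\]
with a constant $\kappa_0$ that does not depend on $W$.

\emph{Proof of (i).} Choose $W_k$ so that $n_t^*W_k=-\frac12\kappa\xi_k^2-\kappa_0\xi_k$. By \eqref{eq:lift} and the definition of $s$, $\ip{n^*}{v^j-v^k}=\eps^2n_t^*(W_j-W_k)$ exactly. Adding $\ip{n^k-n^*}{v^j-v^k}$ gives
\[
\ip{n^k}{v^j-v^k}=-\tfrac12\kappa\eps^2(\xi_j-\xi_k)^2+O(\eps^3).
\]
For small $\eps$ this is negative whenever $j\not\equiv k\pmod P$. In the remaining case $v^j=v^k$.

\emph{Proof of (ii).} Take $k=P$ and $j=3P/2$, so that $\lambda^k=1$ and $\lambda^j=-1$. Consider
\[
\Sigma=\tfrac18\big(f'(u^k;v^j-u^k)+f'(u^j;v^k-u^j)\big).
\]
Each of the two directions is $O(\eps)$. Their sum $-(\Delta b^k+\Delta b^j)/\beta$ is $O(\eps^2)$, because $\Delta$ removes constants and the two harmonics cancel. All terms of \eqref{eq:f3} other than $\gamma(y)$ are smooth near $u^*$, so they contribute $O(\eps^2)$ to $\Sigma$. The $y$-coordinates of $u$ and $v$ are exact harmonics, and for large $P$
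\[
v_y^k=-v_y^j=\eps\theta\cos(\omega/4)>0,\qquad u_y^k=-u_y^j=\eps\theta\re\frac{\exp(\ii\omega/4)}{5+c\delta/\beta}>0 .
\]
Hence $\Sigma=-2\gamma'(u_y^k)(v_y^k+u_y^k)+O(\eps^2)$, which is negative for small $\eps$. So one of the two directional derivatives is negative. The same computation applies with base points $v^k,v^j$ in place of $u^k,u^j$; the two directions then sum to zero.
\end{proof}

It remains to find one set $S$ that serves infinitely many values of $\beta$.

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
For each large $\beta$ take a run from Claim~\ref{cl:cycle}, and let $X_\beta=\{v^k:k\ge2\}$. This is a finite set. The run also defines finitely many half-spaces $\{v:\ip{n^k}{v-v^k}\le0\}$, $k\ge2$. Choose the run close enough to that of Claim~\ref{cl:rest}. Then Claim~\ref{cl:rest}, \eqref{eq:four} and Claim~\ref{cl:cycle}(i) give the following.
\begin{itemize}
\item Each of these half-spaces contains $X_\beta$, and contains $0$ in its interior.
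\item Every point of $X_\beta$ has $t>0$.
\item As $\beta\to\infty$, $v^k\to0$ and $n^k/|n^k|\to(-1,0,0)$, uniformly in $k\ge2$.
\end{itemize}
Suppose that finitely many values of $\beta$ have been selected, and let $\beta'$ be large. The half-spaces already selected contain $X_{\beta'}$, because they contain a neighbourhood of $0$. The half-spaces of $\beta'$ contain each point $v$ already selected, because $\ip{n^k/|n^k|}{v-v^k}\to-v_t<0$ as $\beta'\to\infty$. By induction we obtain an unbounded sequence of values such that every selected half-space contains every selected point.

Let $S$ be the closed convex hull of $0$ and all the selected points. It is compact. Each selected run satisfies \eqref{eq:normal}: for $k\ge2$ by construction, and for $k=1$ because $v^1=n^1=0$. Each is therefore the output of the algorithm started at zero. By periodicity, every $u^k$ and $v^k$ with $k\ge3$ is a limit point of its sequence. By Claim~\ref{cl:cycle}(ii), each of the two sequences has a limit point at which $f$ has a negative derivative in the direction of a point of $S$. Such a point is stationary neither for $f+I_S$ nor for $f$ alone.
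\end{proof}

\end{document}
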